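# A Kantorovich inequality for matrix functions on Krylov subspaces

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The error reduction in one conjugate gradient step is determined by $\det(V_k^TAV_k)\det(V_k^TA^{-1}V_k)$, where $V_k$ is the Lanczos basis. This product is bounded independently of $k$, which is false for general subspaces. We ask which functions $w(A)$ can replace $A$ in this statement. For $w$ continuous and positive on a fixed interval containing the spectrum, we prove that a bound valid for all matrices and all Krylov subspaces exists if and only if $\log w$ has a finite $H^{1/2}$ seminorm and a finite quadratic variation along sparse families of annuli. Neither condition implies the other, but the first one suffices when $w$ has bounded variation. The same two quantities give, up to absolute constants, the largest Frobenius norm of a rank-one update of a matrix function. We also find the best bound for operator monotone $w$, and the exact exponent of the condition number for every power of $A$.

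KEY WORDS: conjugate gradient algorithm, Lanczos algorithm, Krylov subspace, Kantorovich inequality, matrix function, rank-one modification.

## 1. Introduction

Let $A$ be a real symmetric matrix with spectrum in $[\alpha,\beta]$, where $0<\alpha<\beta$, and let $\kappa=\beta/\alpha$. Let $V_k=[v_1,\dots,v_k]$ be the Lanczos basis of a $k$-dimensional Krylov subspace $\mathcal K_k(A,r_0)$, and let $T_k=V_k^TAV_k$. Bouyouli, Meurant, Smoch and Sadok [5] studied the matrix $\widehat T_k=(V_k^TA^{-1}V_k)^{-1}$, which is a rank-one modification of $T_k$, see also [9]. They proved that the conjugate gradient (CG) errors satisfy

$$\frac{\|\epsilon_k\|_A^2}{\|\epsilon_{k-1}\|_A^2}=1-\frac1{\det(V_k^TAV_k)\det(V_k^TA^{-1}V_k)}.\tag{1}$$

A CG step is at least as good as a steepest descent step, so the product of determinants is at most $(\kappa+1)^2/(4\kappa)$ for every $k$. For an arbitrary $k$-dimensional subspace, the sharp bound of Bloomfield and Watson [4] and Knott [8] can be the $k$-th power of this number.

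It is natural to ask how far this property of Krylov subspaces extends. For a continuous function $w>0$ on $[\alpha,\beta]$, put

$$G_k(w)=\det(V_k^Tw(A)V_k)\det(V_k^Tw(A)^{-1}V_k),\qquad G(w)=\sup G_k(w).$$

The supremum is over all $k$, all $r_0$, and all $A$ of any order with spectrum in $[\alpha,\beta]$. *For which $w$ is $G(w)$ finite?* In statistical terms, $1/G_k(w)$ is the determinant efficiency of ordinary least squares in polynomial regression with variance function $w$.

The answer involves two functionals of $f=\log w$. The first is the squared $H^{1/2}$ seminorm

$$\mathcal D(f)=\int_\alpha^\beta\!\!\int_\alpha^\beta\Phi(s,t)\,ds\,dt,\qquad \Phi(s,t)=\Big(\frac{f(s)-f(t)}{s-t}\Big)^2.$$

To define the second, write $f_Y$ for the mean of $f$ over a set $Y$. Put $I(x,r)=[x-r,x+r]\cap[\alpha,\beta]$ and $f_{x,r}=f_{I(x,r)}$, and let $\ell_x$ be the measure $dt/|t-x|$. An *annulus* $(x;u,v)$ is a set

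$$\mathcal A=\{t\in\mathbb R:\ u<|t-x|<v\},\qquad x\in[\alpha,\beta],\quad 0<8u\le v\le(\beta-\alpha)/2 .$$

A finite family of annuli $\mathcal A_j=(x_j;u_j,v_j)$ is *sparse* if there are pairwise disjoint measurable sets $F_j\subset\mathcal A_j$ with $\ell_{x_j}(\mathcal A_j\setminus F_j)\le1/4$. This is a logarithmic version of the sparse families of harmonic analysis [10]. We set

$$\mathcal S(f)=\sup_{\text{sparse families}}\ \sum_j\,(f_{x_j,u_j}-f_{x_j,v_j})^2 .$$

Our main result (Theorem 4) is that $G(w)<\infty$ if and only if $\mathcal D(f)+\mathcal S(f)<\infty$.

The condition $\mathcal D(f)<\infty$ is the one in the strong Szegő theorem for Toeplitz determinants [12, Chapter 6]. For orthogonal polynomials of an arbitrary compactly supported measure, Pastur [11] and Breuer and Duits [6] bounded the variance of linear statistics when $f$ is Lipschitz. This variance is the second derivative of the logarithm of our determinant, and [6] also estimates the determinant by it.

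We shall reduce the problem to the size of $f(B+zz^T)-f(B)$. For finite rank perturbations, Aleksandrov and Peller [1] gave sufficient conditions of Hölder–Besov type for such a difference to be Hilbert–Schmidt, which cover Hölder exponents above $1/2$. They also gave a necessary condition, which corresponds to $\mathcal D(f)<\infty$. Frank and Pushnitski [7] showed that the $H^{1/2}$ condition is sufficient under Kato smoothness assumptions, which exclude matrices. To our knowledge, no necessary and sufficient condition was known for any of these problems. Theorem 4 gives one for all of them, in their uniform finite-dimensional form.

Section 2 contains the reduction to rank-one modifications, and section 3 proves matching lower and upper bounds for them. The characterization and its consequences are in section 4. Section 5 treats operator monotone functions and powers.

All computations are in exact arithmetic. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $L=\max f-\min f$, $P_k=V_kV_k^T$, and $\|\cdot\|_F$ for the Frobenius norm.

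## 2. Krylov subspaces and rank-one modifications

In this section we compare $G(w)$ with

$$\mathcal V(f)=\sup\|(I-P_k)f(A)P_k\|_F^2,\qquad \mathcal W(f)=\sup\|f(B')-f(B)\|_F^2 .$$

The first supremum is taken as in the definition of $G(w)$. The second is over symmetric matrices $B$ and $B'=B+zz^T$ of any order, both with spectrum in $[\alpha,\beta]$. By restriction to the invariant subspace generated by $z$, we may always assume that $z$ is a cyclic vector of $B$.

We begin with a shifted form of the relation between $T_k$ and $\widehat T_k$.

**Lemma 1.** *There is a vector $z$ such that $B=A-zz^T$ commutes with $P_k$ and $B\ge\alpha I$.*

*Proof.* If $\mathcal K_k$ is invariant, take $z=0$. Otherwise, run the Lanczos algorithm to termination. On the resulting invariant subspace, $A$ is an unreduced tridiagonal matrix with diagonal blocks $T_k$ and $T'$, coupled by an entry $\eta\neq0$. By strict interlacing, $T'-\alpha I$ is positive definite. Put

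$$\tau=\eta^2e_1^T(T'-\alpha I)^{-1}e_1,\qquad z=\tau^{1/2}v_k+\eta\tau^{-1/2}v_{k+1}.$$

On this subspace $B-\alpha I$ is block diagonal, with blocks

$$T_k-\alpha I-\tau e_ke_k^T\qquad\text{and}\qquad T'-\alpha I-\frac{e_1e_1^T}{e_1^T(T'-\alpha I)^{-1}e_1}.$$

The first block is a Schur complement of a positive semidefinite matrix. The second is positive semidefinite by the Cauchy–Schwarz inequality. On the orthogonal complement of the subspace, $B=A$. ■

**Theorem 1.** *For every continuous $f$ and $w=e^f$,*

$$\tfrac14\mathcal W(f)\le\mathcal V(f)\le\tfrac12\mathcal W(f),\qquad \frac{\mathcal W(f)}{4+L}\le\log G(w)\le\mathcal V(f).$$

*Proof.* With $B$ from Lemma 1, the matrices $f(A)$ and $f(A)-f(B)$ have the same two off-diagonal blocks with respect to $P_k$. Hence $\mathcal V\le\mathcal W/2$.

Let $\varphi(t)=\log\det(V_k^Te^{tf(A)}V_k)$, and let $P(t)$ be the orthogonal projector onto $\mathcal K_k(A,e^{tf(A)/2}r_0)$. Differentiating twice gives

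$$\varphi''(t)=\operatorname{tr}\big(P(t)f(A)^2\big)-\operatorname{tr}\big((P(t)f(A))^2\big)=\|(I-P(t))f(A)P(t)\|_F^2 .\tag{2}$$

Since $\varphi(0)=0$, we get $\log G_k(w)=\int_{-1}^1(1-|t|)\varphi''(t)\,dt\le\mathcal V$.

For the lower bounds, let $B$ have order $k$ and let $z$ be cyclic. In the Lanczos basis generated by $z$, taken in reverse order, $B$ is unreduced tridiagonal and $z$ is a multiple of $e_k$. Thus $B^je_1=(B')^je_1$ for $j<k$. Choose

$$A=\begin{pmatrix}B&0\\0&B'\end{pmatrix},\qquad r_0=\begin{pmatrix}e_1\\e_1\end{pmatrix}.$$

Then $\mathcal K_k(A,r_0)$ consists of all vectors whose two halves are equal. It follows that $\|(I-P_k)f(A)P_k\|_F^2=\frac14\|f(B')-f(B)\|_F^2$. Moreover, with $X=w(B)$ and $Y=w(B')$,

$$G_k(w)=\det\frac{X+Y}2\,\det\frac{X^{-1}+Y^{-1}}2=\prod_j\cosh^2(t_j/2),$$

where the $e^{t_j}$ are the eigenvalues of $X^{-1}Y$. We have $|t_j|\le L$, and comparing derivatives shows that $2\log\cosh(t/2)\ge t^2/(4+|t|)$. Finally, the exponential metric increasing property [3, Theorem 6.1.4] states that $\sum_jt_j^2\ge\|\log Y-\log X\|_F^2$. ■

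## 3. The size of a rank-one update

### 3.1. The spectral shift function

Let $\xi:\mathbb R\to[0,1]$ be measurable and zero outside $[\alpha,\beta]$. We use the classical exponential representation [2] and define

$$m(\zeta)=\exp\int\frac{\xi(t)\,dt}{t-\zeta}\quad(\operatorname{Im}\zeta>0),\qquad M(x,r)=r\,|m(x+\mathrm ir)| .$$

If $z$ is cyclic, the eigenvalues $x_j$ of $B$ and $y_j$ of $B'$ satisfy $x_1<y_1<x_2<y_2<\cdots$. Let $\xi$ be the indicator function of $E=\bigcup_j[x_j,y_j]$. Then $m(\zeta)=\det(B'-\zeta I)/\det(B-\zeta I)$, so that

$$m(\zeta)=1+\sum_j\frac{c_j}{x_j-\zeta},\qquad \frac1{m(\zeta)}=1-\sum_l\frac{d_l}{y_l-\zeta}.\tag{3}$$

Here $c_j$ and $d_l$ are the squared components of $z$ in orthonormal eigenbases of $B$ and $B'$. Writing $f(B')-f(B)$ between these two bases gives Löwner's formula

$$\|f(B')-f(B)\|_F^2=\sum_{j,l}\sigma_{jl}\,(f(x_j)-f(y_l))^2,\qquad\sigma_{jl}=\frac{c_jd_l}{(x_j-y_l)^2}.\tag{4}$$

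The $\sigma_{jl}$ are the squared inner products of the eigenvectors, so $\sum_l\sigma_{jl}=1$. Conversely, every finite union $E$ of disjoint nondegenerate closed intervals in $[\alpha,\beta]$ arises in this way: take $B=\operatorname{diag}(x_j)$ and $z=(\sqrt{c_j})_j$.

The next lemma shows that $M(x,r)$ stays nearly constant over the scales at which $\xi$ looks like a unit step at $x$.

**Lemma 2.** *Let $0<u<v$, and let $\Lambda$ be the integral of $|\xi-1_{(x,\infty)}|\,d\ell_x$ over $u<|t-x|<v$. Then*

1. $1\le M(x,v)/M(x,u)\le(v/u)^2$;
2. *$\log(M(x,v)/M(x,u))$ is at most $\Lambda+2$, and it is at least $\Lambda/5$ if $v\ge3u$;*
3. $M(x',r)\ge e^{-\pi|x-x'|/r}M(x,r)$.

*Proof.* For $s>0$ let

$$h(s)=\frac{s}{s^2+u^2}-\frac s{s^2+v^2}=\frac{s(v^2-u^2)}{(s^2+u^2)(s^2+v^2)} .$$

Since $\int_0^\infty h=\log(v/u)$, the definition of $m$ gives

$$\log\frac{M(x,v)}{M(x,u)}=\int|\xi(t)-1_{(x,\infty)}(t)|\;h(|t-x|)\,dt .$$

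This proves the first assertion. The second follows from $h(s)\le\min(s/u^2,1/s,v^2/s^3)$, and from $h(s)\ge1/(5s)$ on $[u,v]$ when $v\ge3u$. The third follows from $|(\log m)'(\zeta)|\le\pi/\operatorname{Im}\zeta$. ■

### 3.2. The lower bound

**Theorem 2.** *For every continuous $f$, we have $\mathcal W(f)\ge c\,(\mathcal D(f)+\mathcal S(f))$.*

*Proof.* Any $\xi$ as above is a weak-$*$ limit of indicator functions of sets $E$. The corresponding functions (3) converge pointwise. Hence the measures $\sum c_j\delta_{x_j}$ and $\sum d_l\delta_{y_l}$, which have mass at most $\beta-\alpha$, converge weakly to the measures $\nu$ and $\nu'$ that represent $m$ and $-1/m$. With the value $0$ on the diagonal, $\Phi$ is nonnegative and lower semicontinuous. Therefore (4) gives $\mathcal W\ge\iint\Phi\,d\nu\,d\nu'$.

The boundary values of $m$ have argument $\pi\xi$ almost everywhere. So the absolutely continuous parts of $\nu$ and $\nu'$ have densities $\pi^{-1}|m|\sin\pi\xi$ and $\pi^{-1}|m|^{-1}\sin\pi\xi$. With $H=\{t:\xi(t)=1/2\}$, we obtain

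$$\mathcal W\ge\frac1{\pi^2}\int_H\int_H\Phi(s,t)\,\frac{|m(s)|}{|m(t)|}\,ds\,dt .\tag{5}$$

Taking $H=[\alpha,\beta]$ and symmetrizing in $s$ and $t$ gives $\mathcal W\ge\mathcal D/\pi^2$.

Now consider a sparse family. Each annulus satisfies $x_j+v_j\le\beta$ or $x_j-v_j\ge\alpha$. The reflection $t\mapsto\alpha+\beta-t$ preserves $\mathcal W$, so at the cost of a factor 2 we may assume that the first inequality always holds. The sets

$$Z_j=F_j\cap(x_j+u_j,\,x_j+2u_j),\qquad Z_j'=F_j\cap(x_j+v_j/2,\,x_j+v_j)$$

have measures at least $u_j/2$ and $v_j/4$. Define $\xi=1/2$ on each $Z_j\cup Z_j'$, $\xi=1$ on the rest of each $F_j\cap(x_j,\infty)$, and $\xi=0$ elsewhere. This is consistent because the $F_j$ are disjoint. On $\mathcal A_j$ we have $\Lambda\le\frac14+\log2<1$, so Lemma 2 gives

$$\frac{|m(x_j+\mathrm iu_j)|}{|m(x_j+\mathrm iv_j)|}\ge e^{-3}\,\frac{v_j}{u_j}.\tag{6}$$

We next pass to the real axis. Fix $\zeta=x+\mathrm ir$. As $\log m$ belongs to the Hardy space $H^2$, the function $(\log m-\log m(\zeta))^2$ is the Poisson integral of its boundary values. Evaluating at $\zeta$ and taking real parts, we find that the Poisson mean of $\log^2|m(t)/m(\zeta)|$ equals that of $(\pi\xi(t)-\arg m(\zeta))^2$, which is at most $\pi^2$. The Poisson kernel is at least $1/(5\pi r)$ on $(x,x+2r)$. By Chebyshev's inequality, $|\log|m(t)/m(\zeta)||\le40$ on this interval outside a set of measure $r/8$.

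Apply this with $r=u_j$ and $r=v_j$. By (6), there are sets $Y_j\subset Z_j$ and $Y_j'\subset Z_j'$, with $|Y_j|\ge u_j/4$ and $|Y_j'|\ge v_j/8$, such that

$$\frac{|m(s)|}{|m(t)|\,(s-t)^2}\ge\frac{c}{|Y_j|\,|Y_j'|},\qquad s\in Y_j,\ t\in Y_j'.$$

Then (5) and Jensen's inequality yield $\mathcal W\ge c\sum_j(f_{Y_j}-f_{Y_j'})^2$. Jensen's inequality also gives

$$(f_{Y_j}-f_{x_j,u_j})^2\le36\int_{Y_j}\int_\alpha^\beta\Phi,\qquad (f_{Y_j'}-f_{x_j,v_j})^2\le32\int_{Y_j'}\int_\alpha^\beta\Phi .$$

All the sets $Y_j$, $Y_j'$ are disjoint, so these terms add up to at most $36\mathcal D$. Hence $\mathcal S\le C(\mathcal W+\mathcal D)\le C\mathcal W$. ■

### 3.3. The upper bound

We fix $B$ and $B'$, with $z$ cyclic, and use the notation of (3) and (4). Put

$$p_j(r)=\frac{c_j}{M(x_j,r)},\qquad \omega(x,r)^2=\frac1{r^2}\iint_{I(x,r)^2}(f(s)-f(t))^2\,ds\,dt ,$$

and let $\mathcal R=\{2^{-n}(\beta-\alpha):n\ge0\}$. By (3) and Lemma 2, $p_j$ is nonincreasing, $p_j(0+)=1$ and $p_j(r/2)\le4p_j(r)$. For $r\in\mathcal R$ we have $|I(x,r)|\ge r$, and

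$$|f_Y-f_{Y'}|\le2\omega(x,r)\quad\text{if }Y,Y'\subset I(x,r)\text{ have measure at least }r/2.\tag{7}$$

**Lemma 3.** *For every $r>0$ and every interval $J$ of length at most $r$,*

$$\sum_{l:\,|x_j-y_l|\ge r}\sigma_{jl}\le2p_j(r),\qquad\sum_{j:\,x_j\in J}p_j(r)\le2 .\tag{8}$$

*Moreover,*

$$\sum_j\sum_{r\in\mathcal R}p_j(r)\,\omega(x_j,r)^2\le C\mathcal D(f).\tag{9}$$

*Proof.* By (3), the first sum is at most

$$2c_j\sum_l\frac{d_l}{(x_j-y_l)^2+r^2}=\frac{2c_j}r\operatorname{Im}\frac{-1}{m(x_j+\mathrm ir)}\le2p_j(r).$$

Also by (3),

$$M(x,r)\ge r\operatorname{Im}m(x+\mathrm ir)=\sum_h\frac{c_hr^2}{(x_h-x)^2+r^2}.\tag{10}$$

For $x\in J$ this is at least $\frac12\sum_{x_h\in J}c_h$, which proves the second inequality. On the left side of (9), the coefficient of $(f(s)-f(t))^2$ is then at most $4\sum r^{-2}$, summed over $r\in\mathcal R$ with $r\ge|s-t|/2$. This is at most $C/(s-t)^2$. ■

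**Theorem 3.** *For every continuous $f$, we have $\mathcal W(f)\le C\,(\mathcal D(f)+\mathcal S(f))$.*

*Proof.* We split (4) according to the scales on which $p_j$ is nearly constant, and extract a sparse family from these scales.

*Step 1: reduction to one side.* Define $R=R_{jl}\in\mathcal R$ by $R/2<|x_j-y_l|\le R$. By (8),

$$\sum_{l:\,R_{jl}\ge r}\sigma_{jl}\le8p_j(r),\qquad r\in\mathcal R .\tag{11}$$

Let $Y$ be the segment joining $x_j$ and $y_l$, and write $f(x_j)-f(y_l)=(f(x_j)-f_Y)+(f_Y-f(y_l))$. The reflection $t\mapsto\alpha+\beta-t$ exchanges the roles of $B$ and $B'$ and preserves $\mathcal D$ and $\mathcal S$, so it is enough to treat the first term. By (7), (11) and (9), replacing $f_Y$ by $f_{x_j,R}$ costs at most $C\mathcal D$. It remains to bound

$$\Sigma=\sum_{j,l}\sigma_{jl}\,(f(x_j)-f_{x_j,R_{jl}})^2 .\tag{12}$$

*Step 2: blocks of scales.* Let $\delta=1/1000$. For $n\ge0$ put

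$$\mathcal B_{jn}=\{r\in\mathcal R:\ e^{-(n+1)\delta}<p_j(r)\le e^{-n\delta}\}.$$

Each block consists of consecutive elements of $\mathcal R$, and $\mathcal B_{j0}$ contains all the small ones. Only finitely many blocks are nonempty. Let $\Omega_{jn}$ be the supremum of $\omega(x_j,r)$ over $\mathcal B_{jn}$. Let $\Delta_{jn}$ be the supremum of $|f_{x_j,u}-f_{x_j,v}|$ over the pairs with $v\ge8u$ and $u/2,\,2v\in\mathcal B_{jn}$. Empty suprema are zero.

By (7), $|f_{x_j,r/2}-f_{x_j,r}|\le2\omega(x_j,r)$. So two means taken in the same block differ by at most $\Delta_{jn}+8\Omega_{jn}$, and entering the block costs at most $2\Omega_{jn}$. Since $f_{x_j,r}\to f(x_j)$ as $r\to0$,

$$|f(x_j)-f_{x_j,R}|\le\sum_{n\le q}(\Delta_{jn}+10\,\Omega_{jn}),\qquad R\in\mathcal B_{jq}.$$

By (11), or by $\sum_l\sigma_{jl}=1$ if $q=0$, the sum of the $\sigma_{jl}$ with $R_{jl}\in\mathcal B_{jq}$ is at most $8e^{-q\delta}$. Young's convolution inequality, followed by (9), now gives

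$$\Sigma\le C\sum_{j,n}e^{-n\delta}(\Delta_{jn}^2+\Omega_{jn}^2)\le C\sum_{j,n}e^{-n\delta}\Delta_{jn}^2+C\mathcal D .\tag{13}$$

For each $(j,n)$ with $\Delta_{jn}>0$, choose a pair $u,v$ that attains at least half of the supremum. We call the annulus $(x_j;u,v)$ a *candidate*, with *mass* $e^{-n\delta}$ and *value* $(f_{x_j,u}-f_{x_j,v})^2$.

*Step 3: selection.* Two candidates $(x;u,v)$ and $(x';u',v')$ are said to *conflict* if

$$|x-x'|\le3\min(v,v')\qquad\text{and}\qquad\max(u,u')\le4\min(v,v').$$

Every candidate conflicts with itself. We claim that the candidates in conflict with a given $(x;u,v)$ have total mass at most $C$.

Let $(x';u',v')$ be one of them, with indices $(j',n')$, and let $\Gamma$ be the sum of the $c_h$ with $|x_h-x|\le3v$. We use Lemma 2, the fact that $u$ and $v$ lie in one block, and (10):

$$M(x',v')\ge cM(x,v')\ge cM(x,u/4)\ge cM(x,u)\ge cM(x,v)\ge c\,\Gamma .$$

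Hence $e^{-n'\delta}\le e^\delta p_{j'}(v')\le Cc_{j'}/\Gamma$. For fixed $j'$ the masses are distinct terms of a geometric sequence, so their sum is also at most $Cc_{j'}/\Gamma$. Since $|x_{j'}-x|\le3v$, summation over $j'$ proves the claim.

Select a candidate of largest value, discard all those in conflict with it, and repeat until none is left. No two distinct selected candidates conflict. By the claim,

$$\sum_{j,n}e^{-n\delta}\Delta_{jn}^2\le C\sum_{\text{selected}}(f_{x,u}-f_{x,v})^2 .\tag{14}$$

*Step 4: the selected family is sparse.* Let $E_x$ be the symmetric difference of $E$ and $(x,\infty)$. For a candidate $(x;u,v)$, the radii $u/2$ and $2v$ lie in one block, so Lemma 2 gives

$$\ell_x\big(E_x\cap\{u/2<|t-x|<2v\}\big)\le5\delta .\tag{15}$$

Apply (15) to a candidate $(x';u',v')$, on the set $v'/2<|t-x'|<v'$. It shows that $E$ and its complement each occupy measure at least $v'/4$ in the interval $I'=(x'-v',x'+v')$.

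For a selected annulus $\mathcal A=(x;u,v)$, let $F$ be what is left of $\mathcal A$ after removing the intervals $I'$ of all selected candidates with $|x-x'|>3v'$. Such an interval lies on one side of $x$, and $|t-x|$ varies on it by a factor less than 2. Therefore

$$\ell_x(I')\le16\,\ell_x(E_x\cap I').$$

If $I'$ meets $\mathcal A$, it is contained in $\{u/2<|t-x|<2v\}$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. So (15) yields $\ell_x(\mathcal A\setminus F)\le160\,\delta<1/4$.

Finally, take two distinct selected candidates with $v'\le v$, and recall that $F'\subset I'$. If $|x-x'|>3v'$, then $I'$ was removed from $F$. Otherwise the absence of conflict forces $u>4v'$, so $I'\subset(x-u,x+u)$. In both cases $F\cap F'=\emptyset$.

Thus the sum on the right of (14) is at most $\mathcal S$, and (13) completes the proof. ■

## 4. The characterization

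Combining Theorems 1, 2 and 3, we obtain the answer to our question.

**Theorem 4.** *Let $w$ be continuous and positive on $[\alpha,\beta]$, and let $f=\log w$. Then $\mathcal V(f)$ and $\mathcal W(f)$ both lie between $c(\mathcal D(f)+\mathcal S(f))$ and $C(\mathcal D(f)+\mathcal S(f))$, and*

$$\frac{c}{1+L}\,\big(\mathcal D(f)+\mathcal S(f)\big)\le\log G(w)\le C\,\big(\mathcal D(f)+\mathcal S(f)\big).$$

*In particular, $G(w)$ is finite if and only if both $\mathcal D(f)$ and $\mathcal S(f)$ are finite.*

The factor $1+L$ cannot be replaced by one of smaller order. Indeed, for $w(\lambda)=\lambda$ we have $\log G(w)\le L$, while matrices of order one show that $\mathcal W(f)\ge L^2$.

For a large class of functions the criterion simplifies. Let $\operatorname{Var}_p(f)^p$ be the supremum of $\sum|f(t_{j+1})-f(t_j)|^p$ over the partitions of $[\alpha,\beta]$.

**Theorem 5.** *Let $f=\log w$ be continuous, with $\operatorname{Var}_p(f)<\infty$ for some $1\le p<2$. Then*

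$$\mathcal W(f)\le C\mathcal D(f)+\frac{C}{2-p}\operatorname{Var}_p(f)^2 .$$

*Consequently, $G(w)<\infty$ if and only if $\mathcal D(f)<\infty$. This applies to every continuous $w>0$ of bounded variation.*

*Proof.* By Step 1 above, it is enough to bound (12). For $\varepsilon>0$, a greedy partition divides $[\alpha,\beta]$ into at most $N(\varepsilon)=1+\operatorname{Var}_p(f)^p\varepsilon^{-p}$ intervals, on each of which $f$ oscillates by at most $\varepsilon$. With $R=R_{jl}$, put

$$g_{jl}=|f(x_j)-f_{x_j,R}|-2\omega(x_j,R).$$

Suppose that $x_j$ lies in one of these intervals $J$, and that $|J|\ge R/2$. Then (7), applied to $J\cap I(x_j,R)$, gives $g_{jl}\le\varepsilon$. Hence $g_{jl}>\varepsilon$ implies $|x_j-y_l|>|J|$. By (8), the $\sigma_{jl}$ with $g_{jl}>\varepsilon$ have sum at most $4N(\varepsilon)$. As $g_{jl}\le L\le\operatorname{Var}_p(f)$,

$$\sum_{j,l}\sigma_{jl}(g_{jl})_+^2\le8\int_0^L\varepsilon N(\varepsilon)\,d\varepsilon\le\frac C{2-p}\operatorname{Var}_p(f)^2 .$$

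The terms containing $\omega$ are bounded by (11) and (9). The last assertions follow from Theorems 1 and 2. ■

**Remarks:**

1. *Monotonicity is not enough.* Let $\alpha<x<\beta$ and $f(t)=\operatorname{sign}(t-x)\,(\log(\beta/|t-x|))^{-1/2}$, with $f(x)=0$. This function is continuous and increasing. Integrating $\Phi$ over $s<x<t$ shows that $\mathcal D(f)=\infty$.

2. *The term $\mathcal D$ cannot be dropped.* If $f$ is Hölder continuous with exponent $1/2$, then $(f_{x_j,u_j}-f_{x_j,v_j})^2$ is bounded by a multiple of $v_j$. Since $v_j\le4|F_j|$, it follows that $\mathcal S(f)<\infty$. The function $\sum_n2^{-n/2}\cos2^n\theta$, with $\theta=4\pi(t-\alpha)/(\beta-\alpha)$, is of this kind, and it has $\mathcal D=\infty$ by Parseval's identity. Any Hölder exponent above $1/2$ gives $G(w)<\infty$, by Theorem 5.

3. *The term $\mathcal S$ cannot be dropped.* Take disjoint intervals $[x_n-v_n,x_n+v_n]\subset[\alpha,\beta]$. Let $\phi_n$ equal $1$ for $|t-x_n|\le u_n$ and $0$ for $|t-x_n|\ge v_n/4$, and be affine in $\log|t-x_n|$ in between. The radial extension of $\phi_n$ to the plane has Dirichlet integral $2\pi/\log(v_n/(4u_n))$, which bounds $\mathcal D(\phi_n)$ up to a constant. So we can choose $u_n\le v_n/8$ with $\mathcal D(\phi_n)\le4^{-n}$. Then $f=\sum n^{-1/2}\phi_n$ is continuous and $\mathcal D(f)<\infty$. The annuli $(x_n;u_n,v_n)$ are disjoint, so $\mathcal S(f)\ge\frac9{16}\sum1/n=\infty$. The condition of the strong Szegő theorem is therefore not sufficient for general Krylov subspaces.

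## 5. Operator monotone functions and powers

We now give sharp results for two classes of functions that contain $w(\lambda)=\lambda$. Recall that $w$ is operator monotone on $[\alpha,\beta]$ if $\alpha I\le X\le Y\le\beta I$ implies $w(X)\le w(Y)$.

**Theorem 6.** *If $w$ is continuous, positive and operator monotone on $[\alpha,\beta]$, then*

$$G(w)=\frac{(w(\alpha)+w(\beta))^2}{4\,w(\alpha)\,w(\beta)} .$$

*Proof.* The right side equals $\cosh^2(L/2)$. It is attained for $k=1$, $A=\operatorname{diag}(\alpha,\beta)$ and $r_0=(1,1)^T$.

For the upper bound, put $Q=2P_k-I$, $W=w(A)$ and $W'=QWQ=w(QAQ)$. Let $e^{t_j}$ be the eigenvalues of $W^{-1}W'$. This matrix is similar to its inverse through $Q$, so the $t_j$ are symmetric about zero. The matrix $(W+W')/2$ is the block diagonal part of $W$. Jacobi's identity for complementary minors therefore gives

$$G_k(w)=\frac{\det((W+W')/2)}{\det W}=\prod_{t_j>0}\cosh^2(t_j/2)\le\cosh^2\Big(\frac12\sum_{t_j>0}t_j\Big).$$

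The matrix $B$ of Lemma 1 satisfies $B\le A$ and $B=QBQ\le QAQ$. Hence $w(B)\le W$ and $w(B)\le W'$. By the Courant–Fischer theorem, the ordered eigenvalues of $w(B)^{-1}W'$ are at least the corresponding numbers $\max(1,e^{t_j})$. Thus

$$\sum_{t_j>0}t_j\le\log\det w(A)-\log\det w(B)\le L,$$

where the last inequality holds because the eigenvalues of $A$ and $B$ interlace. ■

Theorem 6 covers $\lambda^s$ for $0\le s\le1$. For general $s\ge0$, let

$$\gamma(s)=\sum_{j\in\mathbb Z}(s-2|j|)_+ .$$

This is the piecewise linear function that interpolates $s^2/2$ at the even integers.

**Theorem 7.** *For each $s\ge0$ there is a constant $c_s>0$, depending only on $s$, such that*

$$c_s\,\kappa^{\gamma(s)}\le G(\lambda^s)\le\kappa^{\gamma(s)} .$$

*Proof.* Let $\varphi(t)=\log\det(V_k^TA^tV_k)$ and $\psi_j=\varphi(j+1)-\varphi(j)$. Then $e^{\psi_j}$ is the product of the Ritz values of $A$ on $\mathcal K_k(A,y)$, where $y=A^{j/2}r_0$. The subspaces $\mathcal K_k(A,y)$ and $\mathcal K_k(A,Ay)$ have codimension at most one in $\mathcal K_{k+1}(A,y)$. The Cauchy interlacing theorem therefore gives

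$$\psi_{j+2}-\psi_j\le\log\kappa .\tag{16}$$

For an even integer $s$, we deduce that

$$\log G_k(\lambda^s)=\sum_{j=0}^{s-1}(\psi_j-\psi_{j-s})\le\frac{s^2}2\log\kappa .$$

By (2), $\varphi(s)+\varphi(-s)$ is convex in $s$. The upper bound follows for all $s$.

For the lower bound, scale so that $\alpha=1$. Fix an integer $q\ge s$ and let $k=2q+1$. Since $G\ge1$, we may assume $\kappa\ge2k^2$. Let $A$ be diagonal, with the eigenvalues $j$ and $\kappa j/k$ for $1\le j\le k$. Let the squared components of $r_0$ be $1$ on the first group and $\kappa^{-2q}$ on the second.

Put $K_k=[r_0,Ar_0,\dots,A^{k-1}r_0]$, and expand $\det(K_k^TA^tK_k)$ by the Cauchy–Binet formula, for $t\in\{-s,0,s\}$. All the terms are positive. Up to factors depending only on $s$ and $q$, a term using $q+j$ eigenvalues of the second group equals $\kappa$ to the power

$$(q+j)(q+1+t-j)=q(q+1+t)+j(1+t-j),\qquad -q\le j\le q+1 .$$

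The maximum of $j(1+t-j)$ is $0$ for $t=0$. It is $\sum_{n\ge0}(s-2n)_+$ for $t=s$, and $\sum_{n\ge1}(s-2n)_+$ for $t=-s$. The last two numbers add up to $\gamma(s)$. Since

$$G_k(\lambda^s)=\frac{\det(K_k^TA^sK_k)\det(K_k^TA^{-s}K_k)}{\det(K_k^TK_k)^2},$$

the result follows. ■

Inequality (16) has a direct meaning for iterative methods. Let $\rho_k$ be the ratio (1). Let $\tilde\rho_k$ be the corresponding ratio of squared residual norms for the minimal residual method started from $r_0$. These residual norms are the CG error norms for the initial residual $A^{1/2}r_0$. So (1), together with (16) for $j=-1$, gives

$$(1-\rho_k)(1-\tilde\rho_k)\ge\frac1\kappa .$$

At every single step, at least one of the two methods therefore has a ratio not exceeding $1-\kappa^{-1/2}$.

## 6. Conclusion

The product of determinants in (1) is bounded independently of $k$, and we have determined all continuous positive functions of $A$ that share this property. The criterion combines the $H^{1/2}$ seminorm of $\log w$ with a quadratic variation along sparse annuli, and the second condition is implied by the first when $w$ has bounded variation. The same quantities give the largest off-diagonal block of $f(A)$ relative to a Krylov subspace, and the largest rank-one update of $f(B)$, in the Frobenius norm and up to absolute constants.

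We have not tried to optimize these constants. The value of $G(w)$ is determined here for operator monotone $w$, and up to a factor independent of $\kappa$ for powers. Block Krylov subspaces lead to modifications of higher rank and are not covered by our results.
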